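\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\M}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Ln}{\mathbf{L}_n}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Id}{\mathbf{I}}

\title{A Short Convergence Proof for\\ Manifold Filter-Combine Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Manifold Filter-Combine Networks (MFCNs), implemented on an $\epsilon$-graph or a $k$-NN graph built from $n$ samples of a $d$-dimensional manifold, are known to approach their continuum limit at the rate $(\log n/n)^{1/(d+4)}$. The existing proof rests on quantitative convergence theorems for the eigenvalues and eigenvectors of both graph Laplacians. We give a short proof that quotes no convergence theorem for graph Laplacians. A conformal change of metric lets us treat the two graphs at once, and a divided-difference estimate controls both the filters and their truncation to finitely many eigenvectors. The only probabilistic tool is Bernstein's inequality.
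\end{abstract}

\section{Introduction}\label{sec: intro}

Geometric deep learning \citep{bronstein} studies neural networks whose inputs live on graphs and manifolds. On a manifold, convolution can be defined through the spectrum of a Laplacian \citep{wang}. When only a point cloud is available, a graph Laplacian is used instead, and one would like to know that the resulting network is close to the one it imitates \citep{chew}. \citet{johnson} introduced the broad class of Manifold Filter-Combine Networks and proved such a guarantee. Their theorem allows non-uniform sampling, applies to both $\epsilon$-graphs and $k$-NN graphs, and gives an error that is linear in the depth when the weights are normalized.

Their proof compares the two Laplacians one eigenpair at a time, so most of its difficulty lies in four theorems quoted from \citet{calder}. These require discretization and interpolation maps that match the discrete and continuum Dirichlet energies up to a factor $1+o(1)$, constructed separately for the two graphs. They also require a pointwise analysis of the asymmetric neighborhoods of the $k$-NN graph, and a bootstrap from preliminary spectral rates to the final ones. The purpose of this paper is to show that the network theorem can be reached without these steps.

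We draw on several earlier ideas. The closest work is that of \citet{levie}, who bound the error of an untruncated filter on an eigenfunction by a divided difference of the filter times the error of the Laplacian. Applied to a step function, this is the residual argument of \citet{davis}, which \citet{calder} also use. Measuring the error of the Laplacian in a dual energy norm is an idea we take from \citet{glv} and \citet{divol}, who obtain sharper eigenpair rates for graphs with a single length scale by multiscale methods. The conformal metric attached to nearest-neighbor constructions appears in \citet{berry}. Our Taylor expansion is the classical one (see \citealp{hein}), and our smoothing step is a crude form of the interpolation and compactness arguments of \citet{bik} and \citet{gts}. Eigenpair estimates are also avoided by \citet{chengwu}, for the heat semigroup on Gaussian-kernel graphs, and by \citet{tandon}, who prove consistency of bounded continuous filters through resolvents.

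\subsection{Contributions}

We reprove the filter and network convergence theorems of \citet[Theorems 2 and 3]{johnson}, for the same graphs and densities and with the same rate and probability. Two observations make the proof short.
\begin{enumerate}
\item In a suitable metric, both graphs have the weights of a single radial kernel, up to an error proportional to the length scale. A bounded Lipschitz filter tolerates an error of this size. Thus the $k$-NN graph needs no consistency analysis of its own.
\item To control the truncation of a filter, it suffices to count the graph eigenvalues below a fixed threshold. The count follows from an energy comparison with an arbitrary constant, so no sharp comparison or preliminary spectral rate is needed.
\end{enumerate}

\subsection{Notation}

Throughout, $\M\subseteq\mathbb{R}^D$ is a smooth, compact, connected, $d$-dimensional submanifold without boundary, with induced metric $g$. The points $x_1,\ldots,x_n$ are i.i.d.\ from a probability measure $\mu$ with a positive density $\rho\in\mathcal{C}^{2,\nu}$, and $\mu_n$ is their empirical measure. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mu)$.

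On $\mathbb{R}^n$ we use $\langle u,v\rangle_n=\frac1n\sum_ju_jv_j$ and its norm $\|\cdot\|_n$. A continuous function $f$ that appears where a vector is expected stands for $(f(x_j))_{j=1}^n$. In terms of the operator $P_nf=n^{-1/2}(f(x_j))_j$ of \citet{johnson}, we have $\|u-f\|_n=\|n^{-1/2}u-P_nf\|_2$.

A statement holds \emph{with high probability} if it fails with probability $o(n^{-9})$. We may therefore intersect finitely many such events and assume that $n$ is large. The constants $c,C>0$, and those implied by $\cO$, may depend on $\M$, on $\rho$, on the graph construction, and on the fixed spectral parameter ($i$, $\tau$, $q$, or $\kappa$) of the statement. They never depend on $n$, the filters, the signals, or the network.

\subsection{Organization}

Section \ref{sec: background} describes the graphs and their limiting operators, and Section \ref{sec: MFCN} recalls MFCNs. Section \ref{sec: convergence} states the results and explains how they fit together, and Section \ref{sec: conclusion} concludes. Complete proofs are given in the appendices.

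\section{Background and Preliminaries}\label{sec: background}

\subsection{Graph Laplacians}

Let $\eta:[0,\infty)\to[0,\infty)$ be non-increasing and Lipschitz, with $\eta(1/2)>0=\eta(1)$. Let $c_\eta=\int_{\mathbb{R}^d}v_1^2\,\eta(|v|)\,dv$, and let $c_d$ be the volume of the unit ball in $\mathbb{R}^d$. Both graphs have weights and Laplacian of the form
\[
\mathbf{A}_{ij}=\eta\Big(\frac{\|x_i-x_j\|_2}{r_{ij}}\Big),\qquad
(\Ln u)_i=\frac{1}{c_\eta nh^{d+2}}\sum_{j}\mathbf{A}_{ij}(u_i-u_j).
\]
For the \emph{$\epsilon$-graph}, $r_{ij}=h=\epsilon$. For the \emph{$k$-NN graph}, $h=(k/(nc_d))^{1/d}$ and $r_{ij}=\max\{\epsilon_k(x_i),\epsilon_k(x_j)\}$, where $\epsilon_k(x_i)$ is the Euclidean distance from $x_i$ to its $k$-th nearest neighbor. The choices of $\epsilon$ and $k$ in \citet{johnson} both amount to
\begin{equation}\label{eqn: h}
h\asymp(\log n/n)^{1/(d+4)},
\end{equation}
which we assume from now on. Symmetry of the weights gives
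\begin{equation}\label{eqn: form}
\langle\Ln u,v\rangle_n=\frac{1}{2c_\eta n^2h^{d+2}}\sum_{i,j}\mathbf{A}_{ij}(u_i-u_j)(v_i-v_j),
\end{equation}
and we call $\cE(u)=\langle\Ln u,u\rangle_n$ the energy of $u$. Let $\phi^n_1,\ldots,\phi^n_n$ be orthonormal eigenvectors of $\Ln$, in order of increasing eigenvalue, and let $\Pi_q$ be the orthogonal projection onto the span of the first $q$ of them.

\subsection{Spectral Convolution on Manifolds}

The limiting operator is $\cL f=-\frac1{2\rho}\operatorname{div}_g(\rho^2\nabla_gf)$ for the $\epsilon$-graph and $\cL f=-\frac1{2\rho}\operatorname{div}_g(\rho^{1-2/d}\nabla_gf)$ for the $k$-NN graph. By standard elliptic theory, $L^2(\mu)$ has an orthonormal basis of eigenfunctions $\cL\phi_i=\lambda_i\phi_i$ with $0=\lambda_1<\lambda_2\le\cdots\to\infty$, and each $\phi_i$ is $\mathcal{C}^3$ by Schauder regularity \citep{gt}. For a bounded $w:[0,\infty)\to\mathbb{R}$, we set
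\[
w(\cL)f=\sum_iw(\lambda_i)\widehat f(i)\phi_i,\qquad\widehat f(i)=\langle f,\phi_i\rangle.
\]
The matrix $w(\Ln)$ is defined in the same way from all $n$ eigenpairs of $\Ln$. We denote the Lipschitz constant of $w$ by $A_{\mathrm{Lip}}(w)$.

\subsection{A Common Metric for the Two Graphs}

Put $(s,p)=(1,\rho)$ for the $\epsilon$-graph and $(s,p)=(\rho^{-1/d},1)$ for the $k$-NN graph. From now on, gradients, geodesics, the distance $\delta$, and the closed balls $B(x,r)$ all refer to the metric $s^{-2}g$. In this metric, $\mu$ has density $p$. Since $\nabla=s^2\nabla_g$ and $\operatorname{div}X=s^d\operatorname{div}_g(s^{-d}X)$, both limiting operators become
\begin{equation}\label{eqn: L}
\cL f=-\frac1{2p}\operatorname{div}(p^2\nabla f)=-\frac p2\Delta f-\nabla p\cdot\nabla f.
\end{equation}
In particular, $\sum_i\lambda_i\widehat f(i)^2=\frac12\int p|\nabla f|^2d\mu$ for Lipschitz $f$.

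We need the usual expansions in normal coordinates. For a fixed $\phi\in\mathcal{C}^3$ and $y=\exp_xv$ with $|v|=\delta(x,y)$ small, uniformly in $x$,
\begin{align}
d\mu(y)&=\big(p(x)+\nabla p(x)\cdot v+\cO(|v|^2)\big)\,dv,\label{eqn: volume}\\
\phi(y)&=\phi(x)+\nabla\phi(x)\cdot v+\tfrac12\nabla^2\phi(x)(v,v)+\cO(|v|^3),\label{eqn: taylor}\\
\|x-y\|_2&=s(x)\,\delta(x,y)+\cO(\delta(x,y)^2).\label{eqn: distance}
\end{align}
Our metric is $\mathcal{C}^2$, which is enough for these. Its injectivity radius is positive and its curvature is bounded, so the Jacobian of $\exp_x$ is $1+\cO(|v|^2)$. Its unit-speed geodesics have bounded third derivatives, and \eqref{eqn: taylor} and \eqref{eqn: distance} are Taylor's formula along them. By compactness, we also have $\|x-y\|_2\ge c\,\delta(x,y)$ for all $x,y\in\M$.

\subsection{Concentration}

Bernstein's inequality (see \citealp{blm}) states that the mean of $N$ i.i.d.\ variables with $|Z|\le1$ and $\mathbb{E}Z^2\le v$ differs from $\mathbb{E}Z$ by more than $t$ with probability at most $2\exp(-Nt^2/(2v+4t/3))$. We use it in two ways.
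\begin{enumerate}
\item[(B1)] If $|F|\le\beta$ and $F$ vanishes outside a ball of radius $3h$, then the mean of $F$ over $n$ (or $n-1$) samples is within $C\beta h^{d+2}$ of $\int F\,d\mu$, except with probability $n^{-12}$. Here $Z=F/\beta$, $v=\cO(h^d)$, and $nh^{d+4}\ge c\log n$.
\item[(B2)] For fixed continuous $f_1,f_2$, with high probability $|\langle f_1,f_2\rangle_n-\langle f_1,f_2\rangle|\le h\|f_1\|\|f_2\|$. Here we use that $f_1f_2$ is bounded and $nh^2\ge cn^{3/5}$.
\end{enumerate}

\section{Manifold Filter-Combine Networks}\label{sec: MFCN}

An MFCN starts from finitely many continuous features $f^{(0)}_k$. Each layer filters them, combines features with weights $\theta$, combines filters with weights $\alpha$, applies an activation, and reshapes. The five steps of \citet{johnson} compose to
\begin{equation}\label{eqn: layer}
f^{(\ell+1)}_{(j,k)}=\sigma^{(\ell)}\Big(\sum_{j'}\alpha^{(\ell,k)}_{j,j'}\sum_{k'}\theta^{(\ell,j')}_{k',k}\;w^{(\ell)}_{j',k'}(\cL)f^{(\ell)}_{k'}\Big),
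\end{equation}
where all index sets are finite and reshaping relabels the pairs $(j,k)$ by a single index. The size of the weights is measured by
\[
A_1^{(\ell)}=\max_{j,k}\sum_{k'}|\theta^{(\ell,j)}_{k',k}|,\qquad
A_2^{(\ell)}=\max_{j,k}\sum_{j'}|\alpha^{(\ell,k)}_{j,j'}|.
\]

\subsection{Implementation on Point Clouds}

Fix a positive integer $\kappa$. The discrete network starts from the vectors of samples $\mathbf{x}^{(0)}_k=(f^{(0)}_k(x_j))_j$. It computes $\mathbf{x}^{(\ell)}_k$ by the rule \eqref{eqn: layer}, with each $w(\cL)$ replaced by the truncated filter $\Pi_\kappa w(\Ln)$. The following condition says that truncation discards nothing in the continuum.

\begin{definition}[Admissible pairs]
A filter $w$ and a signal $f$ form a \emph{$\kappa$-admissible pair} if $w(\lambda_i)\widehat f(i)=0$ whenever $\lambda_i\ge\lambda_{\kappa+1}$.
\end{definition}

\citet{johnson} assume that either $w$ or $f$ is $\kappa$-bandlimited, meaning that $w(\lambda_i)$ or $\widehat f(i)$, respectively, vanishes for all $i>\kappa$. A $\kappa$-bandlimited filter is admissible with every signal. A $\kappa$-bandlimited signal is admissible with every filter when $\lambda_\kappa<\lambda_{\kappa+1}$. The remaining case, in which $\kappa$ splits an eigenspace, is covered by Remark \ref{rem: split}.

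\section{Convergence Analysis}\label{sec: convergence}

Our first goal is to bound $\|\Pi_\kappa w(\Ln)f-w(\cL)f\|_n$. Three things could make this quantity large:
\begin{enumerate}
\item The graph filter could act incorrectly on the low frequencies of $f$.
\item The high frequencies of $f$ could leak into the first $\kappa$ graph eigenvectors.
\item The truncation could remove part of the correct output.
\end{enumerate}
Lemma \ref{lem: mode} will deal with the first, and Lemma \ref{lem: projection} with the other two. We begin by comparing the graph with a deterministic kernel. Let
\[
K(x,y)=\eta\Big(\frac{\delta(x,y)}h\Big),\qquad
S_r(u)=\frac1{n^2h^{d+2}}\sum_{i,j:\ \delta(x_i,x_j)\le r}(u_i-u_j)^2.
\]
The proof of the following lemma, in Appendix \ref{app: graph}, is the only one that distinguishes between the two graphs.

\begin{lemma}\label{lem: graph}
With high probability:
\begin{enumerate}
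\item[(a)] $\mu_n(B(x,r))=c_d\,p(x)r^d+\cO(h^{d+1})$ for all $x\in\M$ and $0\le r\le2h$;
\item[(b)] $|\mathbf{A}_{ij}-K(x_i,x_j)|\le Ch$ for all $i,j$, and both weights vanish if $\delta(x_i,x_j)>2h$;
\item[(c)] $S_{2h}(u)\le C\cE(u)$ for all $u\in\mathbb{R}^n$.
\end{enumerate}
\end{lemma}

A change of order $h$ in the weights can change the entries of $\Ln\phi_i$ by order one, so (b) is too weak to give pointwise consistency. However, its effect is only of order $h$ when tested against a vector of bounded energy, and this is all that a bounded filter requires. This leads to the next lemma, which is proved in Appendix \ref{app: mode}.

\begin{lemma}\label{lem: mode}
Fix $i$. With high probability,
\[
\|w(\Ln)\phi_i-w(\lambda_i)\phi_i\|_n\le C(A+1)h
\]
for all $A\ge0$ and all $w:[0,\infty)\to[-1,1]$ satisfying $|w(t)-w(\lambda_i)|\le A|t-\lambda_i|$ for every $t\ge0$.
\end{lemma}

We must also exclude vectors of low energy that are nearly orthogonal to all of the low eigenfunctions. Appendix \ref{app: compact} does this by smoothing with $K$.

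\begin{lemma}\label{lem: compact}
For every $\tau>0$ there is an integer $m$, independent of $n$, such that with high probability every $u\in\mathbb{R}^n$ with $\cE(u)\le\tau\|u\|_n^2$ satisfies $\|u\|_n^2\le2\sum_{i\le m}\langle u,\phi_i\rangle_n^2$.
\end{lemma}

Lemma \ref{lem: mode} allows $w$ to jump away from $\lambda_i$. In Appendix \ref{app: projection}, we apply it to a step function and combine the result with Lemma \ref{lem: compact} to control the truncation.

\begin{lemma}\label{lem: projection}
Suppose that $\lambda_q<\lambda_{q+1}$. With high probability, $\|(\Id-\Pi_q)\phi_i\|_n\le Ch$ for all $i\le q$, and
\[
\|\Pi_qv\|_n\le C\Big(h\|v\|_n+\max_{i\le q}|\langle v,\phi_i\rangle_n|\Big)\qquad\text{for all }v\in\mathbb{R}^n.
\]
\end{lemma}

Adding the three errors gives the convergence of a single filter; see Appendix \ref{app: filter}.

\begin{theorem}\label{thm: filter}
Let the graph be an $\epsilon$-graph or a $k$-NN graph satisfying \eqref{eqn: h}, and let $f\in\mathcal{C}(\M)$. With high probability, for every Lipschitz $w:[0,\infty)\to[-1,1]$ such that $(w,f)$ is $\kappa$-admissible,
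\[
\|\Pi_\kappa w(\Ln)f-w(\cL)f\|_n\le C\Big(\frac{\log n}n\Big)^{\frac1{d+4}}(A_{\mathrm{Lip}}(w)+1)\|f\|.
\]
\end{theorem}

\begin{remark}\label{rem: split}
Suppose that $f$ is $\kappa$-bandlimited and $\lambda_\kappa=\lambda_{\kappa+1}$. Then the estimate can fail without a further hypothesis. On the uniformly sampled sphere $\mathbb{S}^2$, take $\kappa=2$, $w\equiv1$, and $f=\phi_2$ proportional to a coordinate function. By symmetry, the estimate would force the rank-two projection $\Pi_2$ to nearly fix all three coordinate functions, which is impossible. \citet{johnson} state their theorem on the event that $\|\phi_i^n-\phi_i\|_n=\cO(h)$ for $i\le\kappa$. With that hypothesis, our proof covers this case too (see the end of Appendix \ref{app: filter}), and Theorem \ref{thm: network} extends accordingly.
\end{remark}

The main theorem now follows by the same induction over layers as in \citet{johnson}, which we give in Appendix \ref{app: network}.

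\begin{theorem}\label{thm: network}
Let the graph be as in Theorem \ref{thm: filter}, and fix an MFCN with continuous inputs and $1$-Lipschitz activations. Assume that every filter takes values in $[-1,1]$ and has Lipschitz constant at most $A_{\mathrm{Lipmax}}<\infty$, and that every pair $(w^{(\ell)}_{j,k},f^{(\ell)}_k)$ is $\kappa$-admissible. Let $M_i=\max_k\|f^{(i)}_k\|$. Then, with high probability, for every layer $\ell$ and channel $k$,
\[
\|\mathbf{x}^{(\ell)}_k-f^{(\ell)}_k\|_n\le
C\Big(\frac{\log n}n\Big)^{\frac1{d+4}}(A_{\mathrm{Lipmax}}+1)\sum_{i=0}^{\ell-1}M_i\prod_{j=i}^{\ell-1}A_1^{(j)}A_2^{(j)}.
\]
In particular, the left side tends to zero almost surely. If $A_1^{(j)}A_2^{(j)}\le1$ and $\sigma^{(j)}(0)=0$ for all $j$, then the sum is at most $\ell M_0$.
\end{theorem}

\begin{remark}
Our statement makes explicit two conventions used in the proof of \citet[Theorem 3]{johnson}. First, the hypotheses and norms refer to the features entering each layer. Second, the activation acts on sample values before they are scaled by $n^{-1/2}$; the order is immaterial for ReLU or the absolute value. Their bounds also contain a term of order $(\log n/n)^{1/4}\|f\|_{L^4}$, which is of lower order and which we do not need. In both papers, how large $n$ must be depends on the signals.
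\end{remark}

\section{Conclusions}\label{sec: conclusion}

We have derived the convergence of MFCNs from Bernstein's inequality, one Taylor expansion, and energy estimates in which the constants do not matter. The graph enters only through the symmetry of its weights and Lemma \ref{lem: graph}(b). The same proof therefore applies to any construction with nonnegative weights that has these two properties, such as the mutual $k$-NN graph. We have not tried to improve the rate, and the results of \citet{glv} suggest that it is not optimal.

\appendix

\section{The Proof of Lemma \ref{lem: graph}}\label{app: graph}

\begin{proof}
(a) By \eqref{eqn: volume}, the formula holds with $\mu$ in place of $\mu_n$, for all $r\le3h$. Consider the balls whose centers lie in a fixed $h^2$-net of size $\cO(h^{-2d})$ and whose radii are multiples of $h^2$ not exceeding $3h$. There are $\cO(h^{-2d-1})=\cO(n^2)$ of them, so by (B1) the formula holds for all of them with high probability. Any $B(x,r)$ with $r\le2h$ lies between two such balls, with center within $h^2$ of $x$ and radii within $2h^2$ of $r$. (If $r<h^2$, take the inner one to be empty.) These changes alter $p(x)r^d$ by $\cO(h^{d+1})$, which proves (a). The other two parts follow deterministically.

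(b) Consider first the $k$-NN graph, where $p=1$. For $h/2\le t\le3h/2$, \eqref{eqn: distance} shows that $\{y\in\M:\|y-x_i\|_2\le s(x_i)t\}$ lies between $B(x_i,t-Ch^2)$ and $B(x_i,t+Ch^2)$. By (a), it contains $nc_d(t^d+\cO(h^{d+1}))$ sample points other than $x_i$. For a large constant $C'$, this number is less than $k=nc_dh^d$ at $t=h-C'h^2$ and greater than $k$ at $t=h+C'h^2$. Hence $\epsilon_k(x_i)=s(x_i)h(1+\cO(h))$.

Now consider either graph, and suppose that $\mathbf{A}_{ij}$ or $K(x_i,x_j)$ is nonzero. Then $\delta(x_i,x_j)\le Ch$, and since $s$ is Lipschitz, $r_{ij}=s(x_i)h(1+\cO(h))$. By \eqref{eqn: distance},
\[
\frac{\|x_i-x_j\|_2}{r_{ij}}=\frac{\delta(x_i,x_j)}h+\cO(h).
\]
Both claims follow, because $\eta$ is Lipschitz and vanishes on $[1,\infty)$.

(c) Let $h/2\le r\le2h$ and $\delta(x_i,x_j)\le r$. By (a), at least $cnh^d$ sample points $x_l$ lie within $r/4$ of the midpoint of a shortest geodesic from $x_i$ to $x_j$. Each of them is within $3r/4$ of both endpoints. Average the inequality
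\[
(u_i-u_j)^2\le2(u_i-u_l)^2+2(u_l-u_j)^2
\]
over these $l$, and then sum over $(i,j)$. By (a) again, each pair $(i,l)$ or $(l,j)$ occurs at most $Cnh^d$ times. Therefore $S_r(u)\le CS_{3r/4}(u)$. Since $2(3/4)^5<1/2$, five applications give $S_{2h}(u)\le CS_{h/2}(u)$. Finally, (b) gives $\mathbf{A}_{ij}\ge\eta(1/2)/2$ whenever $\delta(x_i,x_j)\le h/2$, so $S_{h/2}(u)\le C\cE(u)$ by \eqref{eqn: form}.
\end{proof}

\section{The Proof of Lemma \ref{lem: mode}}\label{app: mode}

\begin{proof}
Write $\phi=\phi_i$ and $\lambda=\lambda_i$, and let $\widetilde{\mathbf{L}}_n$ be defined like $\Ln$, but with the weights $K(x_j,x_l)$. For $x\in\M$, let $F_x(y)=K(x,y)(\phi(x)-\phi(y))$. We integrate $F_x$ using \eqref{eqn: volume} and \eqref{eqn: taylor}. The term linear in $v$ integrates to zero, and $\int\eta(|v|/h)\,vv^T dv$ is $c_\eta h^{d+2}$ times the identity. Thus, by \eqref{eqn: L},
\[
\frac1{c_\eta h^{d+2}}\int F_x\,d\mu=-\frac{p(x)}2\Delta\phi(x)-\nabla p(x)\cdot\nabla\phi(x)+\cO(h)=\lambda\phi(x)+\cO(h).
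\]
Moreover, $|F_x|\le Ch$ and $F_x(x)=0$. Condition on $x_j$, apply (B1) to $F_{x_j}$ and the other $n-1$ points, and take a union bound over $j$. Since $1/n=\cO(h)$, we obtain $\|\widetilde{\mathbf{L}}_n\phi-\lambda\phi\|_n\le Ch$ with high probability.

Next, \eqref{eqn: form}, Lemma \ref{lem: graph}(b), and the Cauchy--Schwarz inequality give
\[
|\langle(\Ln-\widetilde{\mathbf{L}}_n)\phi,u\rangle_n|\le Ch\,S_{2h}(\phi)^{1/2}S_{2h}(u)^{1/2}.
\]
By Lemma \ref{lem: graph}(a), the sum defining $S_{2h}(\phi)$ has $\cO(n^2h^d)$ terms, each of size $\cO(h^2)$, so $S_{2h}(\phi)\le C$. Using Lemma \ref{lem: graph}(c) for $S_{2h}(u)$, we conclude that
\begin{equation}\label{eqn: weak}
|\langle(\Ln-\lambda\Id)\phi,u\rangle_n|\le Ch\,\langle(\Id+\Ln)u,u\rangle_n^{1/2}\qquad\text{for all }u\in\mathbb{R}^n.
\end{equation}

Finally, let $z(t)=(w(t)-w(\lambda))/(t-\lambda)$, with $z(\lambda)=0$. Since $|z(t)|\le A$ and $|t-\lambda||z(t)|\le2$, we have
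\[
(1+t)z(t)^2\le(1+\lambda)A^2+2A\le C(A+1)^2\qquad\text{for all }t\ge0.
\]
The error $e=w(\Ln)\phi-w(\lambda)\phi$ equals $z(\Ln)(\Ln-\lambda\Id)\phi$. Taking $u=z(\Ln)e$ in \eqref{eqn: weak} yields
\[
\|e\|_n^2=\langle(\Ln-\lambda\Id)\phi,z(\Ln)e\rangle_n\le Ch\,(A+1)\|e\|_n.\qedhere
\]
\end{proof}

\section{The Proof of Lemma \ref{lem: compact}}\label{app: compact}

\begin{proof}
We work on the event of Lemma \ref{lem: graph}, and assume that $\|u\|_n=1$ and $\cE(u)\le\tau$. We turn $u$ into a Lipschitz function on $\M$ by setting
\[
U=\sum_ju_j\psi_j,\qquad\psi_j(x)=\frac{K(x,x_j)}{\sum_lK(x,x_l)}.
\]
Since $K(x,\cdot)=\int_0^1|\eta'(t)|\mathbf{1}_{B(x,th)}\,dt$, Lemma \ref{lem: graph}(a) and \eqref{eqn: volume} show that $\int K(x,\cdot)\,d\mu_n$ and $\int K(x,\cdot)\,d\mu$ are both of the form $\gamma p(x)h^d(1+\cO(h))$, where $\gamma=c_d\int_0^1|\eta'(t)|t^d\,dt>0$. Hence the $\psi_j$ are well defined and sum to one. Each $\psi_j$ is supported in $B(x_j,h)$, where $p=p(x_j)+\cO(h)$, and $K$ is $\cO(1/h)$-Lipschitz. It follows that
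\begin{equation}\label{eqn: psi}
\int\psi_j\,d\mu=\frac{1+\cO(h)}n,\qquad\psi_j+h|\nabla\psi_j|\le\frac C{nh^d}\quad\text{a.e.}
\end{equation}

Because $\sum_j\psi_j=1$, we have the identities
\[
\sum_j\psi_ju_j^2-U^2=\frac12\sum_{j,l}\psi_j\psi_l\,(u_j-u_l)^2,\qquad
\nabla U=\sum_{j,l}(u_j-u_l)\,\psi_l\nabla\psi_j.
\]
At a point $x$, only the $\cO((nh^d)^2)$ pairs with $x_j,x_l\in B(x,h)$ contribute. By \eqref{eqn: psi} and the Cauchy--Schwarz inequality, for almost every $x$,
\[
\Big|\sum_j\psi_j(x)u_j^2-U(x)^2\Big|+h^2|\nabla U(x)|^2\le\frac C{(nh^d)^2}\sum_{x_j,x_l\in B(x,h)}(u_j-u_l)^2.
\]
A given pair appears on the right only if $\delta(x_j,x_l)\le2h$, and only for $x$ in a set of measure $\cO(h^d)$. The integral of the right side is therefore at most $Ch^2S_{2h}(u)\le Ch^2\cE(u)$. Together with \eqref{eqn: psi}, this gives
\[
\|U\|^2=1+\cO(h),\qquad\sum_i\lambda_i\widehat U(i)^2=\frac12\int p|\nabla U|^2d\mu\le C_0\tau,
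\]
where $C_0$ does not depend on $n$ or $u$.

Choose $m$ with $\lambda_{m+1}\ge4C_0\tau$. Then $\sum_{i>m}\widehat U(i)^2\le1/4$, so $\sum_{i\le m}\widehat U(i)^2\ge3/4-\cO(h)$. For $i\le m$, the function $\phi_i$ is Lipschitz, so \eqref{eqn: psi} and $\frac1n\sum_j|u_j|\le1$ give
\[
\widehat U(i)=\sum_ju_j\int\psi_j\phi_i\,d\mu=\langle u,\phi_i\rangle_n+\cO(h).
\]
Hence $\sum_{i\le m}\langle u,\phi_i\rangle_n^2\ge1/2$ for large $n$, uniformly in $u$.
\end{proof}

\section{The Proof of Lemma \ref{lem: projection}}\label{app: projection}

\begin{proof}
Let $\tau=(\lambda_q+\lambda_{q+1})/2$, let $Q$ be the spectral projection $\mathbf{1}_{[0,\tau]}(\Ln)$, and take $m\ge q$ as in Lemma \ref{lem: compact}. Lemma \ref{lem: mode} applies to $w=\mathbf{1}_{[0,\tau]}$ at each of $\lambda_1,\ldots,\lambda_m$, with $A=2/(\lambda_{q+1}-\lambda_q)$. It gives
\begin{equation}\label{eqn: Q}
\|Q\phi_i-\phi_i\|_n\le Ch\quad(i\le q),\qquad\|Q\phi_i\|_n\le Ch\quad(q<i\le m).
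\end{equation}
For every $v$ we have $\cE(Qv)\le\tau\|Qv\|_n^2$. Therefore, by Lemma \ref{lem: compact} and \eqref{eqn: Q},
\begin{equation}\label{eqn: Qv}
\|Qv\|_n\le\Big(2\sum_{i\le m}\langle v,Q\phi_i\rangle_n^2\Big)^{1/2}\le C\Big(h\|v\|_n+\max_{i\le q}|\langle v,\phi_i\rangle_n|\Big).
\end{equation}
It remains to show that $Q$ has rank $q$, for then $Q=\Pi_q$. By \eqref{eqn: Q} and (B2), the Gram matrix of $Q\phi_1,\ldots,Q\phi_q$ is $\Id+\cO(h)$, so the rank is at least $q$. If it were larger, some nonzero $v=Qv$ would be orthogonal to the samples of $\phi_1,\ldots,\phi_q$. Then \eqref{eqn: Qv} would give $\|v\|_n\le Ch\|v\|_n$, which is false for large $n$.
\end{proof}

\section{The Proof of Theorem \ref{thm: filter}}\label{app: filter}

\begin{proof}
Let $a=\#\{i:\lambda_i<\lambda_{\kappa+1}\}$ and $b=\#\{i:\lambda_i\le\lambda_{\kappa+1}\}$. Then $1\le a\le\kappa<b$, and Lemma \ref{lem: projection} applies with $q=a$ and with $q=b$. Put $f_{\mathrm{lo}}=\sum_{i\le b}\widehat f(i)\phi_i$ and $f_{\mathrm{hi}}=f-f_{\mathrm{lo}}$. Admissibility implies that $w(\cL)f=w(\cL)f_{\mathrm{lo}}$, and that this function lies in the span of $\phi_1,\ldots,\phi_a$. Thus
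\[
\Pi_\kappa w(\Ln)f-w(\cL)f
=\Pi_\kappa\big(w(\Ln)f_{\mathrm{lo}}-w(\cL)f_{\mathrm{lo}}\big)+\Pi_\kappa w(\Ln)\Pi_bf_{\mathrm{hi}}-(\Id-\Pi_\kappa)w(\cL)f.
\]
By Lemma \ref{lem: mode}, applied to $\phi_1,\ldots,\phi_b$, the first term has norm at most $C(A_{\mathrm{Lip}}(w)+1)h\|f\|$.

The second term has norm at most $\|\Pi_bf_{\mathrm{hi}}\|_n$. By (B2), $\|f_{\mathrm{hi}}\|_n\le2\|f\|$ and $|\langle f_{\mathrm{hi}},\phi_i\rangle_n|\le h\|f\|$ for $i\le b$. Lemma \ref{lem: projection} therefore bounds this term by $Ch\|f\|$.

Since $a\le\kappa$, the third term has norm at most $\sum_{i\le a}|\widehat f(i)|\,\|(\Id-\Pi_a)\phi_i\|_n\le Ch\|f\|$, again by Lemma \ref{lem: projection}. None of the events used depends on $w$, and \eqref{eqn: h} completes the proof.
\end{proof}

In the situation of Remark \ref{rem: split}, we have $f=f_{\mathrm{lo}}$, and only the bound on the third term changes. That term has norm at most $\sum_{i\le\kappa}|\widehat f(i)|\,\|\phi_i-\phi_i^n\|_n$, which is $\cO(h)\|f\|$ by the hypothesis made there.

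\section{The Proof of Theorem \ref{thm: network}}\label{app: network}

\begin{proof}
By admissibility, each filtered feature is a finite sum of eigenfunctions, so every $f^{(\ell)}_k$ is continuous. These features are deterministic and finite in number, so with high probability Theorem \ref{thm: filter} holds for all of them at once. Let $e_\ell=\max_k\|\mathbf{x}^{(\ell)}_k-f^{(\ell)}_k\|_n$, so that $e_0=0$. For $w=w^{(\ell)}_{j,k}$, the matrix $\Pi_\kappa w(\Ln)$ has norm at most one, and hence
\[
\|\Pi_\kappa w(\Ln)\mathbf{x}^{(\ell)}_k-w(\cL)f^{(\ell)}_k\|_n\le e_\ell+C(A_{\mathrm{Lipmax}}+1)hM_\ell.
\]
The absolute values of the coefficients in \eqref{eqn: layer} sum to at most $A_1^{(\ell)}A_2^{(\ell)}$. The activation is $1$-Lipschitz and commutes with evaluation at the sample points. Therefore
\[
e_{\ell+1}\le A_1^{(\ell)}A_2^{(\ell)}\big(e_\ell+C(A_{\mathrm{Lipmax}}+1)hM_\ell\big),
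\]
and the stated bound follows by induction. Almost sure convergence follows from the Borel--Cantelli lemma. Finally, if $\sigma^{(\ell)}(0)=0$, then \eqref{eqn: layer} gives $M_{\ell+1}\le A_1^{(\ell)}A_2^{(\ell)}M_\ell$, which proves the last assertion.
\end{proof}

\end{document}
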